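# Fair Clustering via Anchored Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering asks that every cluster contain the protected groups in their population proportions. For fair $K$-means with two groups, Kim et al. (2025) state an approximation ratio of $\tau+2$ with additive error $3R\varepsilon$. Here $\tau$ is the ratio of a standard $K$-means algorithm, $\varepsilon$ is the fairness level, and $R$ bounds the squared norms of the data. We propose an algorithm with ratio at most $\tau+1+\frac1{4\tau}$ and additive error $\frac54R\varepsilon$. Under perfect fairness, it gives a $(9/4+\eta)$-approximation in every fixed dimension, for every $\eta>0$. The best previous ratio was $3+\eta$. We also prove that a ratio of $2-\eta$ is NP-hard for two groups of equal size in $\mathbb R^3$.

## 1. Introduction

When clusters are used to make decisions about people, their composition matters as well as their cost. Chierichetti et al. (2017) formalized this concern by requiring each cluster to represent the protected groups proportionally. We study how much this requirement adds to the difficulty of approximating $K$-means.

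**Related works for fair clustering.** Most guarantees are reductions to a $\tau$-approximation algorithm for standard $K$-means. For squared distances, the post-processing method of Bera et al. (2019) has ratio $(2+\sqrt\tau)^2$, and the fairlet method of Schmidt et al. (2019) has ratio $5.5\tau+1$. Song et al. (2024) obtained $4\tau+1+\eta$. Cheng et al. (2026) improved this to $2\tau+1+\eta$, which gives $3+\eta$ in fixed dimension. They also showed that $3$ is optimal there for general proportion constraints on possibly overlapping groups.

Kim et al. (2025) considered two disjoint groups and an adjustable fairness level. Their method, Fair Clustering via Alignment (FCA), alternates between coupling the groups and clustering the coupled pairs. Their Theorem 4.3 states the ratio $\tau+2$ with additive error $3R\varepsilon$. Its proof applies the triangle inequality to squared distances, so we use the statement only as a benchmark. None of these ratios is below $3$, even for two groups and $\tau=1$.

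**Our contributions.** We choose one group as an *anchor*, couple it to the other group, and move each anchor point toward the mean of its partners. One run of standard $K$-means on the moved points gives the centers. We call this algorithm **Fair Clustering via Anchored Alignment (FCAA)**.

Three ingredients come from earlier work. Trying each group as the anchor appears in Böhm et al. (2020). Penalizing the squared mean displacement, called the *drift*, and using first-order optimality to control a cross term are ideas of Cheng et al. (2026). Our comparison coupling is a factored coupling in the sense of Forrow et al. (2019). The improvement comes from clustering conditional means, which keeps the spread of a point's partners out of the term multiplied by $\tau$, and from separating the displacement into its parts within and between optimal clusters.

Our results are as follows.

⋄ With group proportions $\pi_0,\pi_1$, FCAA has ratio $\tau+4\pi_0\pi_1+\frac1{4\tau}$ and additive error $\frac54R\varepsilon$ (Theorem 4.2).

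⋄ Perfectly fair $K$-means with two groups in $\mathbb R^3$ is NP-hard to approximate within $1/\max(\pi_0,\pi_1)-\eta$ (Theorem 5.1).

⋄ This lower bound is exactly the optimal factor on the between-group part of the cost (Corollary 5.2).

⋄ With $G$ groups and perfect fairness, the ratio is at most $\tau+2-1/G$ (Theorem A.1).

## 2. Preliminaries

**Notations.** The data $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ are $n$ rational points of $\mathbb R^d$ with $\|x\|^2\le R$. Coincident points count as distinct instances. Let $n_s=|\mathcal X_s|>0$ and $\pi_s=n_s/n$, and let $\mathbb P_s$ be uniform on $\mathcal X_s$, with expectation $\mathbb E_s$. The larger and smaller proportions are $\pi_{\max}$ and $\pi_{\min}$. The number of clusters $K$ is part of the input.

**Clustering objective function.** An assignment $\mathcal A$ gives each $x\in\mathcal X_s$ a probability vector $\mathcal A_s(x)$ on $[K]$. With centers $\boldsymbol\mu=(\mu_k)_{k\in[K]}$, its cost is
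$$C(\boldsymbol\mu,\mathcal A)=\sum_s\pi_s\,\mathbb E_s\sum_k\mathcal A_s(X)_k\|X-\mu_k\|^2 .$$

**Definition of fair clustering.** Let $\rho_{s,k}=\mathbb E_s\mathcal A_s(X)_k$. Following Kim et al. (2025), define
$$\mathbf A_\varepsilon=\Big\{\mathcal A:\sum_k|\rho_{0,k}-\rho_{1,k}|\le\varepsilon\Big\},\qquad \mathrm{OPT}_\varepsilon=\min_{\boldsymbol\mu,\ \mathcal A\in\mathbf A_\varepsilon}C(\boldsymbol\mu,\mathcal A).$$
Assignments in $\mathbf A_0$ are *perfectly fair*. We take $\varepsilon\ge0$ and $\tau\ge1$ to be rational.

**Within-group and between-group costs.** Given $\mathcal A$, let $\mathbb P_{s,k}$ be the distribution of group $s$ in cluster $k$. Denote its mean by $m_{s,k}$ and its mean squared distance from $m_{s,k}$ by $\sigma^2_{s,k}$. Terms of zero mass are omitted throughout. Put $\rho_k=\min(\rho_{0,k},\rho_{1,k})$ and
$$V_s=\pi_s\sum_k\rho_{s,k}\sigma_{s,k}^2,\qquad D=\pi_0\pi_1\sum_k\rho_k\|m_{0,k}-m_{1,k}\|^2 .$$
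For all $x,x',\mu$,
$$\pi_0\|x-\mu\|^2+\pi_1\|x'-\mu\|^2=\pi_0\pi_1\|x-x'\|^2+\|\pi_0x+\pi_1x'-\mu\|^2. \tag{1}$$
Expanding the cost around the means $m_{s,k}$ and applying (1) gives
$$V_0+V_1+D\le C(\boldsymbol\mu,\mathcal A). \tag{2}$$
Equality holds if $\mathcal A$ is perfectly fair and the centers are the cluster means.

## 3. Reformulation of the objective with an anchor

This section bounds the fair clustering cost by a transport term plus a standard $K$-means cost on one group. All proofs are in Appendix B.

Fix an anchor $s$, and write $s'=1-s$, $p=\pi_s$ and $q=1-p$. Let $\mathcal Q_s$ be the set of distributions $\mathbb Q$ of a pair $(X,Y)\in\mathcal X_s\times\mathcal X$ such that $X\sim\mathbb P_s$ and the law of $Y$ is within total variation distance $\varepsilon/2$ of $\mathbb P_{s'}$. For $\varepsilon=0$, these are the couplings of the two groups.

Define the displacement and the *anchored alignment map* by
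$$v_{\mathbb Q}(x)=q\,\mathbb E_{\mathbb Q}[Y-X\mid X=x],\qquad \mathbf T_{\mathbb Q}(x)=x+v_{\mathbb Q}(x).$$
The transport cost and the drift are
$$W(\mathbb Q)=q\,\mathbb E_{\mathbb Q}\|X-Y\|^2,\qquad \Delta(\mathbb Q)=\mathbb E_s\|v_{\mathbb Q}(X)\|^2 .$$

**Theorem 3.1 (Anchored decomposition).** *Let $\mathbb Q\in\mathcal Q_s$, and let $\|\mu_k\|^2\le R$ for all $k$. Define*
$$F(\mathbb Q,\boldsymbol\mu)=W(\mathbb Q)-\Delta(\mathbb Q)+\mathbb E_s\min_k\|\mathbf T_{\mathbb Q}(X)-\mu_k\|^2 .$$
*Then some perfectly fair assignment satisfies $C(\boldsymbol\mu,\mathcal A)\le F(\mathbb Q,\boldsymbol\mu)+2qR\varepsilon$.*

**Remark 3.2 (Comparison to FCA).** FCA clusters a point $pX+qY$ for each coupled pair. We cluster the conditional means $\mathbb E[pX+qY\mid X]$. The conditional variance is then paid for in $W-\Delta$, where the error of the $K$-means algorithm does not multiply it.

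## 4. Proposed algorithm

### 4.1. FCAA: Fair Clustering via Anchored Alignment

FCAA runs the following phases once for each anchor $s\in\{0,1\}$ and returns the cheaper solution.

**Phase 1: Finding the joint distribution.** Set
$$h=\frac{p}{2\tau+q},\qquad \lambda=\frac{(2\tau-1)(1-h)}{2q}. \tag{3}$$
Find $\mathbb Q\in\mathcal Q_s$ minimizing $W+\lambda\Delta$. Since the law of $X$ is fixed, $v_{\mathbb Q}$ is linear in $\mathbb Q$. The problem is therefore a convex quadratic program of polynomial size, which can be solved exactly in polynomial time (Kozlov et al., 1980).

**Phase 2: Optimizing cluster centers.** Run the $\tau$-approximation algorithm on the $n_s$ points $\mathbf T_{\mathbb Q}(x)$. Replace each center by the mean of its cluster, and move any unused center to a data point. This does not increase the cost, and it puts every center in the convex hull of $\mathcal X$.

**Phase 3: Building the assignment.** For these centers, minimize $C(\boldsymbol\mu,\mathcal A)$ over $\mathcal A\in\mathbf A_\varepsilon$ by linear programming.

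### 4.2. Theoretical validity of FCAA

The main step compares the output with any feasible coupling that factors through $K$ clusters.

**Lemma 4.1 (Comparison with a factored coupling).** *Let $\mathcal Q$ be a convex set of distributions on $\mathcal X_s\times\mathcal X$ with first marginal $\mathbb P_s$, and let $\lambda>(\tau-1)/2$. Suppose that $\mathbb Q$ minimizes $W+\lambda\Delta$ over $\mathcal Q$, and that $\boldsymbol\mu$ is a $\tau$-approximate $K$-means solution for $\mathbf T_{\mathbb Q}(X)$.*

*Let $(X,Y^*)$ have law $\mathbb Q^*\in\mathcal Q$, with $X$ and $Y^*$ conditionally independent given a random label $J\in[K]$. Put $a=X-\mathbb E[X\mid J]$ and $b=q\,\mathbb E[Y^*-X\mid J]$. Then*
$$F(\mathbb Q,\boldsymbol\mu)\le W(\mathbb Q^*)+(\tau+\psi_1)\,\mathbb E\|a\|^2+\psi_2\,\mathbb E\|b\|^2,$$
*where*
$$\psi_1=\frac{(\tau-\lambda q)^2}{2\lambda+1-\tau},\qquad \psi_2=\frac{\lambda^2}{2\lambda+1}.$$

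Applying the lemma to an optimal clustering and averaging over the anchors gives our main result.

**Theorem 4.2 (Approximation guarantee of FCAA).** *For every $\varepsilon\ge0$, FCAA uses polynomial time and two calls to the $K$-means algorithm. It returns $\boldsymbol\mu$ and $\mathcal A\in\mathbf A_\varepsilon$ with*
$$C(\boldsymbol\mu,\mathcal A)\le\Big(\tau+4\pi_0\pi_1+\frac1{4\tau}\Big)\mathrm{OPT}_\varepsilon+\frac54R\varepsilon .$$
*If $\varepsilon=0$ and $n_0=n_1$, the assignment can be taken to be deterministic.*

**Remark 4.3 (Comparison with existing ratios).** Standard $K$-means admits $\tau=1+\eta$ in every fixed dimension (Friggstad et al., 2019). In arbitrary dimension, it admits $\tau=11/3+\eta$ by a randomized algorithm (Byrka et al., 2026, Theorem 1.4). For two groups under perfect fairness, the resulting bounds are as follows, with arbitrarily small terms omitted.

| Method | Ratio | Fixed dimension | Any dimension |
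|---|---|---|---|
| Song et al. (2024) | $4\tau+1$ | 5 | 15.67 |
| Cheng et al. (2026) | $2\tau+1$ | 3 | 8.34 |
| Kim et al. (2025), as stated | $\tau+2$ | 3 | 5.67 |
| **FCAA** | $\tau+1+\frac1{4\tau}$ | **2.25** | **4.74** |

The first two methods also handle more general constraints than ours.

## 5. Hardness of approximation

Unlike standard $K$-means, the two-group problem has no approximation scheme in $\mathbb R^3$ unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.1 (Hardness in three dimensions).** *Fix a rational $\pi_0\in(0,1)$ and $\eta>0$. For two groups in $\mathbb R^3$ with proportions $(\pi_0,1-\pi_0)$, it is NP-hard to approximate $\mathrm{OPT}_0$ within $1/\pi_{\max}-\eta$. The same holds for deterministic assignments. In particular, the ratio $2-\eta$ is NP-hard when $n_0=n_1$.*

The reduction uses *wires*: chains of closely spaced locations, each holding many points of both groups. Every location needs its own center, and an imbalance between the groups travels along a wire at almost no cost. Crossing a gap of length $g$ between wires costs $\pi_{\min}g^2$. A spare center in the gap lowers this to $\pi_0\pi_1g^2$. We show that it is hard to tell whether the spare centers can serve nearly all crossings or nearly none.

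The factor in Theorem 5.1 can be attained on the between-group part of the cost.

**Corollary 5.2 (Optimal between-group factor).** *Fix $d\ge3$ and a rational $\pi_0\in(0,1)$. Call $c$ achievable if, for some constant $c'$, a polynomial-time algorithm returns a perfectly fair clustering of cost at most $c'(V_0+V_1)+cD$, for the values $V_0,V_1,D$ of every perfectly fair assignment. Unless $\mathrm P=\mathrm{NP}$, the infimum of the achievable constants is $1/\pi_{\max}$.*

## 6. Conclusion and discussion

FCAA improves both terms of the guarantee stated by Kim et al. (2025). For two groups of equal size in any fixed dimension $d\ge3$, the best polynomial-time ratio under perfect fairness lies between $2$ and $9/4$, unless $\mathrm P=\mathrm{NP}$. We have not determined its exact value. We also leave open whether the additive error for $\varepsilon>0$ can be removed at the same ratio.

## A. Supplementary discussion

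### A.1. Extension to multiple protected groups

With $G\ge2$ disjoint groups, perfect fairness means that $\rho_{s,k}$ does not depend on $s$. We couple the anchor to each other group separately, so Phase 1 still has polynomial size.

**Theorem A.1.** *Let $H=\sum_s\pi_s^2$. With polynomial time and $G$ calls to the $K$-means algorithm, one can find a perfectly fair clustering with approximation ratio*
$$\tau+2(1-H)+\frac{\min(H,1/4)}{\tau}\ \le\ \tau+2-\frac1G .$$

## B. Proofs of the theorems

### B.1. Proof of Theorem 3.1

Let $g(x)$ index a center nearest to $\mathbf T_{\mathbb Q}(x)$. Write $c=\mu_{g(X)}$ and $v=v_{\mathbb Q}(X)$. Since $c$ is a function of $X$, expanding $Y-c=(Y-X)+(X-c)$ gives
$$\begin{aligned}
\mathbb E\big[p\|X-c\|^2+q\|Y-c\|^2\big]&=W(\mathbb Q)+2\mathbb E\langle v,X-c\rangle+\mathbb E\|X-c\|^2\\
&=W(\mathbb Q)-\Delta(\mathbb Q)+\mathbb E\|X+v-c\|^2=F(\mathbb Q,\boldsymbol\mu).
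\end{aligned}$$

By maximal coupling, we can adjoin $Y'\sim\mathbb P_{s'}$ with $\Pr(Y'\ne Y)\le\varepsilon/2$. Assign $x\in\mathcal X_s$ to $g(x)$, and set $\mathcal A_{s'}(y)_k=\Pr(g(X)=k\mid Y'=y)$. Both groups give cluster $k$ the mass $\Pr(g(X)=k)$, so the assignment is perfectly fair. All squared distances involved are at most $4R$. Replacing $Y$ by $Y'$ therefore adds at most $2qR\varepsilon$ to the cost. ∎

### B.2. Proof of Lemma 4.1

Work on the probability space of $(J,X,Y^*)$. Write $v=v_{\mathbb Q}(X)=v_\parallel+v_\perp$, where $v_\parallel=\mathbb E[v\mid J]$. Then $\Delta(\mathbb Q)=\mathbb E\|v_\parallel\|^2+\mathbb E\|v_\perp\|^2$.

The derivative of $W+\lambda\Delta$ at $\mathbb Q$ in the direction $\mathbb Q^*-\mathbb Q$ is nonnegative. Hence
$$W(\mathbb Q)+2\lambda\Delta(\mathbb Q)\le W(\mathbb Q^*)+2\lambda q\,\mathbb E\langle v,Y^*-X\rangle. \tag{4}$$
Conditional independence gives $q\,\mathbb E[Y^*-X\mid X,J]=b-qa$. Since $b$ is a function of $J$ and $\mathbb E[a\mid J]=0$,
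$$q\,\mathbb E\langle v,Y^*-X\rangle=\mathbb E\langle v_\parallel,b\rangle-q\,\mathbb E\langle v_\perp,a\rangle. \tag{5}$$
The conditional mean $\mathbb E[X+v\mid J]$ takes at most $K$ values. Using them as comparison centers gives
$$\mathbb E\min_k\|X+v-\mu_k\|^2\le\tau\,\mathbb E\|a+v_\perp\|^2. \tag{6}$$

Substitute (4)–(6) into the definition of $F$:
$$\begin{aligned}
F(\mathbb Q,\boldsymbol\mu)\le{}&W(\mathbb Q^*)+\tau\,\mathbb E\|a\|^2\\
&+\mathbb E\big[2(\tau-\lambda q)\langle v_\perp,a\rangle-(2\lambda+1-\tau)\|v_\perp\|^2\big]\\
&+\mathbb E\big[2\lambda\langle v_\parallel,b\rangle-(2\lambda+1)\|v_\parallel\|^2\big].
\end{aligned}$$
Completing the squares bounds the two brackets by $\psi_1\|a\|^2$ and $\psi_2\|b\|^2$. ∎

### B.3. Proof of Theorem 4.2

**Step 1: The choice of $\lambda$.** Put $t=2\tau-1$ and $\gamma=t^2/(4\tau)=\tau-1+\frac1{4\tau}$. We claim that (3) gives $\lambda>(\tau-1)/2$ and
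$$\psi_1\le\frac1{4\tau},\qquad\psi_2\le\frac{\gamma}{2q}. \tag{7}$$
We have $\tau-\lambda q=(1+th)/2$ and $p-h=h(t+q)$. Therefore
$$\begin{aligned}
q\big[2\lambda+1-\tau-\tau(1+th)^2\big]&=t\big[1-h-q(1+2\tau h+\tau th^2)\big]\\
&=t^2h(p-q\tau h)\ge0,
\end{aligned}$$
where the last step uses $h\le p/(2\tau)$. This proves $2\lambda+1-\tau>0$ and the bound on $\psi_1$.

After clearing denominators, the bound on $\psi_2$ reads $(1-h)(1-2\tau h)\le q$. It holds because $1-2\tau h=q(1+h)$.

**Step 2: A feasible factored coupling.** Take any assignment in $\mathbf A_\varepsilon$, with the notation of Section 2. Then $\sum_k\rho_k\ge1-\varepsilon/2$. Draw $J=k$ with probability $\rho_{s,k}$. Given $J=k$, draw independently
$$X\sim\mathbb P_{s,k},\qquad Y^*\sim\theta_k\mathbb P_{s',k}+(1-\theta_k)\mathbb P_{s,k},\qquad\text{where }\theta_k=\rho_k/\rho_{s,k}.$$
Both $\mathbb P_{s'}$ and the law of $Y^*$ dominate the measure $\sum_k\rho_k\mathbb P_{s',k}$. Their total variation distance is thus at most $\varepsilon/2$, so $\mathbb Q^*\in\mathcal Q_s$.

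Let $d_k=\|m_{0,k}-m_{1,k}\|$. Conditional independence and $\sigma_{s,k}^2\le R$ give
$$\begin{aligned}
W(\mathbb Q^*)&=q\sum_k\big[\rho_{s,k}\sigma_{s,k}^2+\rho_k(\sigma_{s',k}^2+d_k^2)+(\rho_{s,k}-\rho_k)\sigma_{s,k}^2\big]\\
&\le\frac qpV_s+V_{s'}+\frac Dp+\frac{qR\varepsilon}2 .
\end{aligned}$$
Also $\mathbb E\|a\|^2=V_s/p$ and $\mathbb E\|b\|^2=q^2\sum_k\rho_{s,k}\theta_k^2d_k^2\le qD/p$. Lemma 4.1 yields
$$F(\mathbb Q,\boldsymbol\mu)\le\frac{q+\tau+\psi_1}{p}V_s+V_{s'}+\frac{1+q\psi_2}{p}D+\frac{qR\varepsilon}2. \tag{8}$$

**Step 3: Averaging over the anchors.** Apply (8) to an optimal assignment. By (2), $\Phi:=V_0+V_1+D\le\mathrm{OPT}_\varepsilon$. Put $x_s=\gamma+2(1-\pi_s)$. By Theorem 3.1, (7) and (8), the output cost satisfies, for each $s$,
$$C\le\Phi+\frac{x_s}{\pi_s}\Big(V_s+\frac D2\Big)+\frac52(1-\pi_s)R\varepsilon. \tag{9}$$
Average (9) with weights $w_s=\Gamma\pi_s/x_s$, where $\Gamma=(\sum_s\pi_s/x_s)^{-1}$. The middle terms sum to $\Gamma\Phi$. Jensen's inequality gives
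$$\Gamma\le\sum_s\pi_sx_s=\gamma+4\pi_0\pi_1 .$$
The larger group has weight at least $1/2$, so $\sum_sw_s(1-\pi_s)\le1/2$. Hence $C\le(1+\gamma+4\pi_0\pi_1)\Phi+\frac54R\varepsilon$, which is the stated bound.

Finally, suppose that $\varepsilon=0$ and $n_0=n_1$. Phase 3 is then a minimum-cost flow problem from $\mathcal X_0$ through the centers to $\mathcal X_1$, with unit supplies and demands. An integral optimum can be found in polynomial time. ∎

### B.4. Proof of Theorem A.1

For anchor $s$, put $p=\pi_s$ and $q=1-p$. Let $\mathcal Q_s$ consist of the mixtures $\sum_{t\ne s}(\pi_t/q)\mathbb Q_t$, where $\mathbb Q_t$ couples $\mathbb P_s$ with $\mathbb P_t$. Run Phases 1 and 2 on this convex set. Assign group $t$ through $\mathbb Q_t$ as in B.1. The result is perfectly fair and costs $F(\mathbb Q,\boldsymbol\mu)$. We return the cheapest result over all anchors.

For an optimal assignment, with cluster masses $\rho_k$, define
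$$\bar m_k=\sum_t\pi_tm_{t,k},\qquad D_t=\pi_t\sum_k\rho_k\|m_{t,k}-\bar m_k\|^2,\qquad D=\sum_tD_t .$$
Then $\mathrm{OPT}_0=\sum_tV_t+D$. Draw $J=k$ with probability $\rho_k$. Given $J=k$, draw $X\sim\mathbb P_{s,k}$ and $Y^*\sim\sum_{t\ne s}(\pi_t/q)\mathbb P_{t,k}$ independently. This gives $\mathbb Q^*\in\mathcal Q_s$ with
$$W(\mathbb Q^*)=\frac qpV_s+\sum_{t\ne s}V_t+D+\frac{D_s}p,\qquad \mathbb E\|a\|^2=\frac{V_s}p,\qquad\mathbb E\|b\|^2=\frac{D_s}p .$$
By Lemma 4.1,
$$C-\mathrm{OPT}_0\le\frac{(\tau-1+2q+\psi_1)V_s+(1+\psi_2)D_s}{p}. \tag{10}$$

**Case $H\ge1/4$.** Use (3). By (7), the right side of (10) is at most
$$\frac{x_s}{\pi_s}\Big(V_s+\frac{D_s}{2(1-\pi_s)}\Big),\qquad x_s=\gamma+2(1-\pi_s).$$
We claim that $\sum_sD_s/(2(1-\pi_s))\le D$. This is immediate if all $\pi_s\le1/2$.

Otherwise, let $\pi_s=p>1/2$. Apply Cauchy–Schwarz to $p(m_{s,k}-\bar m_k)=-\sum_{t\ne s}\pi_t(m_{t,k}-\bar m_k)$. It gives $pD_s\le q(D-D_s)$, that is, $D_s\le qD$. Every other group has $1-\pi_t\ge p$. The sum is therefore at most $D_s/(2q)+(D-D_s)/(2p)$. This expression increases with $D_s$ and equals $D$ at $D_s=qD$, which proves the claim.

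Averaging as in B.3 gives the ratio $1+\sum_s\pi_sx_s=\tau+2(1-H)+\frac1{4\tau}$.

**Case $H<1/4$.** Now all $\pi_s<1/2$. If $\pi_s>1/4$, use (3) and note that $\frac1{4\tau}\le\pi_s/\tau$. If $\pi_s\le1/4$, use $\lambda=\tau/q\le4\tau/3$. Then $\psi_1=0$ and
$$1+\psi_2\le1+\frac{16\tau^2}{24\tau+9}\le\tau+\frac12\le\tau-1+2q .$$
In both situations, (10) is at most $(x_s/\pi_s)(V_s+D_s)$ with $x_s=\tau-1+2(1-\pi_s)+\pi_s/\tau$. Averaging gives the ratio $\tau+2(1-H)+H/\tau$.

The last inequality of the theorem follows from $H\ge1/G$ and $\tau\ge1$. ∎

### B.5. Proof of Theorem 5.1

We use the following result of Feige (1998), in the form given by Feige et al. (2004).

> For all fixed $c_0,\xi_0>0$, given a family $\mathcal S$ of subsets of a finite set $U$ and an integer $\kappa$, it is NP-hard to distinguish two cases. **Yes:** some $\kappa$ sets cover $U$. **No:** for every $t\le c_0\kappa$, any $t$ sets cover at most a fraction $1-(1-1/\kappa)^t+\xi_0$ of $U$.

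Given $\xi\in(0,1)$, take $\xi_0=\xi/2$ and $c_0=\ln(1/\xi)$. We may assume that $\mathcal S$ covers $U$ and that $2/\xi\le\kappa\le|\mathcal S|$, since other instances can be decided in polynomial time. We have
$$(1-1/\kappa)^t\ge e^{-t/\kappa}(1-t/\kappa^2)\ge e^{-t/\kappa}-1/\kappa .$$
Thus, in the No case, for every $t\ge0$,
$$\text{any $t$ sets leave at least a fraction $e^{-t/\kappa}-\xi$ of $U$ uncovered.} \tag{11}$$

We amplify this gap on a tree, pass to an undirected network problem, and embed that problem in $\mathbb R^3$. The use of recursive trees and branching processes follows the approach of Halperin and Krauthgamer (2003) to group Steiner trees.

#### Step 1: Amplification on a tree

Let $\mathcal W$ be the tree of words over $\mathcal S$ of length at most $L$. A word $(S_1,\dots,S_i)$ is *compatible* with $u\in U^L$ if $u_l\in S_l$ for all $l\le i$. For weights $y_w\in[0,1]$ on the nonempty words, define
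$$\operatorname{gain}(u,y)=\max_{w\text{ compatible with }u}\ \sum_{\emptyset\ne w'\preceq w}y_{w'},\qquad \operatorname{size}(y)=\sum_{w\ne\emptyset}y_w\kappa^{-|w|},$$
where $\preceq$ is the prefix order.

**Lemma B.1.** *In the No case, for every $M>0$, every $y$, and uniform $u\in U^L$,*
$$\mathbb E_u\operatorname{gain}(u,y)\le\operatorname{size}(y)/M+e^M+L^2\xi .$$

*Proof.* The gain is convex in $y$ and the size is linear, so we may assume that $y$ is $\{0,1\}$-valued. Call $w$ marked if $y_w=1$. Let $F_r$ be the set of marked words with exactly $r$ marked prefixes, counting the word itself. Each $F_r$ is an antichain. The gain is the number of $r\in[L]$ for which $F_r$ contains a compatible word.

Consider a branching process started with one particle at the empty word. Independently for each $S\in\mathcal S$, a particle at a non-leaf $w$ has $\mathrm{Poisson}(1/\kappa)$ children at $wS$. Let $Z_r$ count the particles in $F_r$, and let $\theta_r=\Pr(Z_r>0)$. Then $\sum_r\mathbb EZ_r=\operatorname{size}(y)$. The lemma follows from two claims.

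*Claim A: $\Pr_u(F_r\text{ contains a compatible word})\le\theta_r+L\xi$.*

Set $\alpha(w)=0$ if $w$ has a prefix in $F_r$. Otherwise, let $\alpha(w)$ be the probability that a particle at $w$ has no descendant in $F_r$. For every non-leaf $w$,
$$\alpha(w)\le\exp\Big(-\frac1\kappa\sum_S\big(1-\alpha(wS)\big)\Big). \tag{12}$$
Indeed, either the left side is zero, or equality holds by Poisson thinning.

Let $\Pi_i$ be the product of $\alpha(w)$ over the compatible words of length $i$. Then $\Pi_0=1-\theta_r$. Since $\mathcal S$ covers $U$, the product $\Pi_L$ is the indicator that $F_r$ contains no compatible word.

Fix $u_1,\dots,u_i$. Put $\alpha_S=\prod_w\alpha(wS)$, where $w$ ranges over the compatible words of length $i$. Then $\Pi_{i+1}=\prod_{S\ni u_{i+1}}\alpha_S$. Select each set $S$ independently with probability $1-\alpha_S$. The expected uncovered fraction of $U$ is $\mathbb E_{u_{i+1}}\Pi_{i+1}$. By (11) and Jensen's inequality,
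$$\mathbb E_{u_{i+1}}\Pi_{i+1}\ge\exp\Big(-\frac1\kappa\sum_S(1-\alpha_S)\Big)-\xi\ge\Pi_i-\xi .$$
The last step uses $1-\alpha_S\le\sum_w(1-\alpha(wS))$ and (12). Iterating proves Claim A.

*Claim B: $\sum_r\theta_r\le e^M+\operatorname{size}(y)/M$.*

Condition on the numbers of particles at the words of $F_r$, and let $Y_r$ be the conditional mean of $Z_{r+1}$. Every word of $F_{r+1}$ lies strictly below a word of $F_r$. Consider the children of the particles in $F_r$ that lie in $F_{r+1}$ or have a descendant there. Their number is conditionally Poisson, with mean at most $Y_r$. So $Z_{r+1}=0$ with conditional probability at least $e^{-Y_r}$. By Markov's inequality,
$$\theta_r-\theta_{r+1}\ge e^{-M}\Pr(Z_r>0,\ Y_r\le M)\ge e^{-M}\big(\theta_r-\mathbb EZ_{r+1}/M\big).$$
Summing over $r\in[L]$, with $F_{L+1}=\emptyset$, proves Claim B. ∎

#### Step 2: An undirected upgrade problem

Put $\beta=1/\pi_{\max}\in(1,2]$. An instance consists of a connected undirected graph with edge set $E$, a root $o$, terminals $\mathcal T$, positive integer prices $c_e$, and an integer budget $B$. Prices and budget are given in unary.

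An *upgrade* is a vector $y\in[0,1]^E$ with $\sum_ec_ey_e\le B$. It gives edge $e$ the length $\beta-(\beta-1)y_e\in[1,2]$. Let $\operatorname{val}(y)$ be the mean distance from a terminal to $o$.

**Lemma B.2.** *For every $\eta\in(0,1)$, there are arbitrarily large integer constants $\Lambda$ for which it is NP-hard to distinguish the following cases.*

- ***Yes:*** *under some $\{0,1\}$-valued upgrade, some subtree joins every terminal to $o$ by a path of length at most $\Lambda+2$.*
- ***No:*** *every upgrade has $\operatorname{val}(y)\ge(\beta-\eta)\Lambda$.*

*Proof.* We stack $m$ stages of copies of $\mathcal W$, and put $\Lambda=mL$. Stage 1 is a single copy, with root $o$ and the empty *address*. For each leaf $w$ of a stage-$j$ copy with $j<m$, and each $u\in U^L$ compatible with $w$, attach a new copy rooted at $w$. Its address is the old address followed by $u$. The result is a tree of depth $mL$.

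Add a terminal for each $(u^1,\dots,u^m)\in(U^L)^m$. Join it to every leaf compatible with $u^m$ in every stage-$m$ copy with address $(u^1,\dots,u^{m-1})$. These edges have price 1.

Let $\Omega=(\kappa|U|)^{mL}$. In a stage-$j$ copy, the edge entering a word of length $i$ has price $\Omega|U|^{-L(j-1)}\kappa^{-i}$. The budget is $B=mL\Omega$. For constant $m$ and $L$, the instance has polynomial size.

*Yes case.* Fix a cover by $\kappa$ sets. For each $u\in U^L$, fix a compatible leaf $w(u)$ whose letters belong to the cover. Select the first copy. Below each selected copy and for each $u$, select the copy attached at $w(u)$ for $u$. This selects exactly one copy per address.

In the selected copies, upgrade all edges entering words over the cover. Each of the $mL$ levels costs $\Omega$, so the budget is met. Attach each terminal to the leaf $w(u^m)$ of the selected copy with its address. Its path to $o$ has length at most $mL+2$.

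*No case.* Fix an upgrade $y$. For an address $A$, let $y^A_w$ be the maximum of $y$ on the edge entering $w$, over all copies with address $A$. The prices and the budget imply
$$\sum_{j=1}^m\ \mathbb E_{A\in(U^L)^{j-1}}\operatorname{size}(y^A)\le mL .$$
For a terminal $z=(u^1,\dots,u^m)$, put $g_j(z)=\operatorname{gain}\big(u^j,y^{(u^1,\dots,u^{j-1})}\big)$. For uniform $z$, Lemma B.1 gives
$$\mathbb E_z\sum_jg_j(z)\le mL/M+me^M+mL^2\xi. \tag{13}$$

We next show that every simple path from $z$ to $o$ has length at least
$$\beta(m-1)L-\sum_jg_j(z). \tag{14}$$
Let $z'$ be the last terminal on the path. After $z'$, the path ascends the tree through one copy of each stage. If $z'$ and $z$ agree in their first $i$ coordinates, stage $i$ of this ascent has length at least $\beta L-g_i(z)$. This proves (14) when $z'=z$.

Otherwise, let $j$ be the first coordinate in which they differ. Some two consecutive terminals on the path differ in coordinate $j$. The tree path between them visits depth at most $jL$, so its length is at least $2(m-j)L$. Adding the final ascent, the total length is at least
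$$\sum_{i<j}\big(\beta L-g_i(z)\big)+(m-j+1)L+2(m-j)L .$$
Since $\beta\le2$, this is at least (14).

Combining (13) and (14) gives
$$\operatorname{val}(y)\ge\Lambda\big(\beta-\beta/m-1/M-e^M/L-L\xi\big).$$
Choose $m$ and $M$ large, then $L$ large, and finally $\xi$ small. ∎

#### Step 3: Embedding in $\mathbb R^3$

**Wires.** Take an instance from Lemma B.2. Subdivide each edge $e$ into $c_e$ *links*. Number the resulting vertices $1,\dots,\nu$ and the links $1,\dots,\nu'$. Put $\omega=12|E|$. Let $\delta\le1/2$ be the reciprocal of an integer, chosen below.

For vertex $i$, draw the segment from $\omega(i,0,0)$ to $\omega(i,\nu',0)$. For link $f$ with endpoints $i<i'$, draw the polygonal arc
$$\omega(i,f,0)\to\omega(i,f,1)\to\omega(i',f,1)\to\omega(i',f,0).$$
If $f$ belongs to edge $e$, choose $g_f\in\delta\mathbb Z$ with
$$c_e^{-1/2}+\delta\le g_f\le c_e^{-1/2}+2\delta .$$
In particular, $g_f\le2<\omega/4$. Delete the open segment from $\zeta_f=\omega(i+\frac12,f,1)$ to $\zeta_f+(g_f,0,0)$, and call it the *gap* of $f$.

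What remains has one connected component for each vertex, called its *wire*. The *sites* are the points of the wires that lie in $\delta\mathbb Z^3$. Their number $N$ is at most $1/\delta$ times a polynomial in the instance size. We can therefore choose $1/\delta$ polynomially bounded so that
$$\pi_0\pi_1(\Lambda+2)\big(1+2\delta\max_e\sqrt{c_e}\big)^2+N\delta^2\le\pi_0\pi_1(\Lambda+3). \tag{15}$$

**Separation.** Two sites on different wires at distance less than $\omega/4$ must lie on the same edge of the grid $\omega\mathbb Z^3$, on opposite sides of a gap. Indeed, the drawing lies on grid edges, and disjoint grid edges are at least $\omega$ apart. If the two sites lie on distinct grid edges with a common endpoint, both are within $\omega/4$ of that endpoint. No gap is so close to a grid point, so they would lie on the same wire.

**Data.** Write $\pi_s=a_s/(a_0+a_1)$ with positive integers $a_s$. A *unit* of group $s$ consists of $a_s$ coincident data points. Place the following units:

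- at every site, $9|\mathcal T|\Lambda/\delta^2$ units of each group;
- at one site of each terminal's wire, one extra unit of group 0;
- at one site of the root's wire, $|\mathcal T|$ extra units of group 1.

The groups have equally many units, so their proportions are $\pi_0$ and $\pi_1$. Multiply all costs by this common number of units. A unit of group $s$ at $x$ then pays $\pi_s\|x-\mu\|^2$ at center $\mu$. Perfect fairness means that each cluster has equally many units of the two groups. Set $K=N+B$.

**Yes case.** Each terminal's path in the subtree gives a simple path of sites, from its extra unit to the root's extra units. Each step either has length $\delta$ within a wire or crosses a gap. All paths that cross a given gap do so in the same direction.

Open a center at every site. For each upgraded link whose gap is crossed from $x$ to $x'$, also open a center at $\pi_0x+\pi_1x'$. This uses at most $K$ centers.

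For each step $x\to x'$ of each path, pair a unit of group 0 at $x$ with a unit of group 1 at $x'$. Assign the pair as follows.

- Within a wire, assign it to $x$, at cost at most $\delta^2$.
- Across an upgraded gap, assign it to the extra center, at cost $\pi_0\pi_1g_f^2$.
- Across any other gap, assign it to the site of the larger group's unit, at cost $\pi_{\min}g_f^2=\beta\pi_0\pi_1g_f^2$.

Each site has enough units for these pairs and is left with equally many units of the two groups. The remaining units stay at their site at no cost. The assignment is deterministic and perfectly fair. By (15), its cost is at most
$$\pi_0\pi_1|\mathcal T|(\Lambda+3). \tag{16}$$

**No case.** We show that every perfectly fair solution costs at least
$$\pi_0\pi_1|\mathcal T|(\beta-\eta)\Lambda. \tag{17}$$
If some site has no center within distance $\delta/3$, its units alone cost at least $|\mathcal T|\Lambda$, and (17) holds. Otherwise, choose one such center for each site and call it *pinned*. These $N$ centers are distinct. Call the other centers *free*. There are at most $B$ of them.

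Call link $f$ upgraded if a free center lies within $\omega/3$ of $\zeta_f$. The points $\zeta_f$ are at least $\omega$ apart, so at most $B$ links are upgraded. Let $y_e$ be the fraction of upgraded links in edge $e$. Then $y$ is an upgrade.

Give a link of $e$ length $1/c_e$ if it is upgraded, and $\beta/c_e$ otherwise. The links of $e$ have total length $\beta-(\beta-1)y_e$. For a site $x$, let $\varphi(x)$ be the distance in the subdivided graph from the vertex of its wire to $o$. We claim that all sites $x,x'$ and every center $\mu$ satisfy
$$\pi_0\|x-\mu\|^2+\pi_1\|x'-\mu\|^2\ge\pi_0\pi_1\big(\varphi(x)-\varphi(x')\big). \tag{18}$$

If the sites share a wire, the right side is zero. If $\|x-x'\|\ge\omega/4$, then (1) suffices, because $0\le\varphi\le2|E|\le\omega^2/16$. Otherwise, by separation, the sites lie on opposite sides of the gap of a link $f$ in some edge $e$. Both are within $\omega/4$ of $\zeta_f$, and $|\varphi(x)-\varphi(x')|$ is at most the length of $f$. There are three cases.

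1. If $f$ is upgraded, (1) bounds the left side below by $\pi_0\pi_1g_f^2\ge\pi_0\pi_1/c_e$.
2. If $f$ is not upgraded and $\mu$ is free, both sites are at least $\omega/3-\omega/4\ge1$ from $\mu$. The left side is at least $1\ge\pi_0\pi_1\beta/c_e$.
3. If $f$ is not upgraded and $\mu$ is pinned to a site $w$, one of $x,x'$ is not on the wire of $w$. By separation, that site is at least $g_f$ from $w$, and hence at least $c_e^{-1/2}$ from $\mu$. The left side is at least $\pi_{\min}/c_e=\pi_0\pi_1\beta/c_e$.

This proves (18). Within each cluster, couple the equal masses of the two groups arbitrarily, and sum (18) over these couplings. On the right side, all contributions cancel except those of the extra units. The cost is therefore at least $\pi_0\pi_1|\mathcal T|\operatorname{val}(y)$, which gives (17).

The ratio of (17) to (16) is $(\beta-\eta)\Lambda/(\Lambda+3)$, which can be made arbitrarily close to $\beta$. The Yes solution is deterministic and the No bound holds for all assignments, so both versions of the theorem follow. ∎

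### B.6. Proof of Corollary 5.2

For the upper bound, use the larger group as the anchor and fix a small rational $\lambda>0$. In fixed dimension, we may take $\tau=1+\lambda$. Inequality (8) holds for this $\lambda$ and every perfectly fair comparison assignment. Its coefficients on $V_0$ and $V_1$ are constants, and its coefficient on $D$ is at most $(1+\lambda^2)/\pi_{\max}$. By Theorem 3.1, every $c>1/\pi_{\max}$ is achievable.

For the lower bound, consider the Yes solution in B.5. In a cluster centered in a gap, each group occupies a single site, so the cluster contributes nothing to $V_0+V_1$. The other clusters pay only for steps within wires and for one non-upgraded edge per terminal. By (15), their total cost is at most $3\pi_0\pi_1|\mathcal T|$. Hence, for $c,c'\ge0$,
$$c'(V_0+V_1)+cD\le\pi_0\pi_1|\mathcal T|\big(3c'+c(\Lambda+3)\big).$$
If $c<\beta$, this is smaller than (17) for small $\eta$ and large $\Lambda$. An algorithm achieving $c$ would then distinguish the two cases of Lemma B.2. ∎
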